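# When Averaging Loses to Concatenation: The Worst-Case Risk of PEARL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several learned representations can be combined by concatenating them and fitting one predictor. The PEARL method of Li, Gong and Zhang instead fits a predictor to every subset of the representations and averages the fits with cross-validated weights. The full concatenation is one of its candidates, so PEARL appears to be the safer choice. This paper determines how much worse it can be. For $M$ representations of dimension $d$ and linear predictors, we prove that the worst-case ratio of the two estimation risks is
$$1+\min\{1,\,2^M/(Md)\}+o(1)\qquad(d\to\infty),$$
uniformly in $M$ and in the number of folds. Thus about $\log_2 d$ representations suffice to double the risk, and no number of them does asymptotically worse. For Mallows weights we also characterize exact dominance. With two representations, averaging beats concatenation for every design and signal if and only if $d\ge 8$. With three or more, no dimension suffices.

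*Running title*: Worst-case risk of PEARL

## 1 Introduction

An analyst often has several encoders for the same input. The simplest way to use all of them, called Fusion, is to fit one predictor to their concatenated outputs. Li, Gong and Zhang (2025) propose PEARL, which averages predictors fitted to different concatenations. Their leading example uses all $2^M-1$ nonempty subsets of $M$ representations. They establish asymptotic optimality for a prediction risk that includes the irreducible noise, and PEARL improves on Fusion in each of their tables. That optimality property does not separate the two methods in a correctly specified model of fixed dimension, where both prediction risks converge to the noise level. The difference lies in the estimation risk.

For nested candidates, such comparisons are well understood. Hansen (2014) shows that Mallows averaging (Hansen, 2007) has smaller asymptotic risk than full least squares when the regressors enter in groups of at least four. Zhang, Ullah and Zhao (2016) give a finite-sample counterpart, and Chen, Klusowski and Tan (2023) show that nested stacking improves on model selection. All-subset averaging has been studied mainly under orthogonality and relative to oracle weights (Peng, 2025; Cui and Yang, 2026).

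For general pools of $J$ candidates, Peng (2026) sharpens a bound of Bellec (2018) and shows that Mallows averaging is within $C\sigma^2J/n$ of the best convex combination. This makes it nearly as good as Fusion when $J$ is negligible relative to the total dimension $p$. It does not determine the comparison when $J$ is of order $p$ or larger. On the negative side, Lecué and Mendelson (2009) show that empirical risk minimization over the convex hull of a deterministic dictionary can be suboptimal relative to the best element. PEARL's pool is much more rigid than an arbitrary dictionary: it is closed under unions, and its largest model contains all the others.

In this paper, we ask whether PEARL can lose to Fusion when the representations are correlated, and by how much. We obtain two main results. First, we find the worst-case risk ratio for wide representations, including its constant and the whole transition from one to two. Second, for Mallows weights, we find all pairs $(M,d)$ for which averaging dominates Fusion. The sufficient group size of four for nested models becomes a sharp threshold of eight for two correlated representations, and no threshold exists for three.

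The upper bound uses an auxiliary Gaussian perturbation and two integrations by parts, which avoid differentiating the weights. The lower bound uses a design in which the biases of the candidates can cancel noise in nearly $\min(J,p)$ directions. PEARL then incurs the bias of a small model while keeping the variance of the largest one.

Section 2 describes the estimators, and Section 3 states the results. Section 4 constructs the least favorable design. Section 5 concludes, and Appendix A contains the proofs.

## 2 Method

### 2.1 Representations and Downstream Task

We treat the $M\ge2$ encoders as given. On $n$ labeled observations they produce matrices $Z_{(1)},\dots,Z_{(M)}\in\mathbb R^{n\times d}$, which we call blocks. Write
$$Z=(Z_{(1)},\dots,Z_{(M)}),\qquad p=Md,\qquad [M]=\{1,\dots,M\}.$$
For nonempty $S\subseteq[M]$, let $\hat\beta_S\in\mathbb R^p$ be the least squares coefficient of the response $Y$ on the blocks in $S$, padded with zeros. There are $J=2^M-1$ candidates, and Fusion is $\hat\beta_{[M]}$. For $w$ in the probability simplex $\mathcal W$, put $\hat\beta(w)=\sum_Sw_S\hat\beta_S$.

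### 2.2 Weight Choice Criterion

Split the data into $K\ge2$ equal folds $(Z_k,Y_k)$, and let $\hat\beta^{(-k)}(w)$ be computed without fold $k$. The PEARL estimator is $\hat\beta(\hat w)$, where
$$\hat w\in\arg\min_{w\in\mathcal W}\sum_{k=1}^K\|Y_k-Z_k\hat\beta^{(-k)}(w)\|^2 .$$
We use the label $K=\infty$ for the Mallows criterion with known noise variance,
$$\|Y-Z\hat\beta(w)\|^2+2\sigma^2d\sum_Sw_S|S| .$$

## 3 Theoretical Results

Throughout, $C$ denotes a universal constant whose value may change.

**Assumption 1.** The matrix $Z$ is fixed and has full column rank, and $Y\sim N(Z\beta,\sigma^2I_n)$.

Assumption 1 says that the fused model is correct. It does not restrict the signal strength or the correlations between blocks.

**Assumption 2.** If $K<\infty$, then $Z_k^TZ_k=Z^TZ/K$ for every $k$.

Assumption 2 makes the folds balanced. It holds exactly for replicated designs and in the limit for random designs; see Proposition 1.

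Define the estimation risk and the worst-case ratio by
$$R=\sigma^{-2}\,\mathbb E\|Z\{\hat\beta(\hat w)-\beta\}\|^2,\qquad \rho_K(M,d)=\sup_{n,Z,\beta}R/p,$$
where the supremum is subject to Assumptions 1–2. Fusion has risk exactly $p$. It is minimax, so $\rho_K(M,d)\ge1$.

Let $X=(Z^TZ)^{1/2}$ and $\mu=X\beta/\sigma$. We call the columns of $X$ features. Let $Q_S$ be the projection onto the orthogonal complement of the features in the blocks of $S$, and put $Q_w=\sum_Sw_SQ_S$ and $\kappa=1/(K-1)$.

**Lemma 1.** *Under Assumptions 1–2, the weights minimize*
$$\mathcal C(w)=\|Q_wy\|^2+\pi(Q_w),\qquad \pi(Q)=\operatorname{tr}[\{\kappa Q^2-2(1+\kappa)Q\}\Omega].\tag{1}$$
*Here $y=\mu+\varepsilon$ with $\varepsilon\sim N(0,I_p)$, and $(K-1)\Omega$ is an independent standard Wishart matrix with $K-1$ degrees of freedom. For $K=\infty$, take $\kappa=0$ and $\Omega=I$. The vector $g=Q_{\hat w}y$ is the same for all minimizers, and $R=\mathbb E\|\varepsilon-g\|^2$.*

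This problem is invariant under rotations. We may therefore specify a design by any basis of $\mathbb R^p$, divided into $M$ blocks of $d$ features, together with any $\mu\in\mathbb R^p$.

### 3.1 Worst-Case Risk

The upper bound does not use the subset structure.

**Theorem 1.** *Under Assumptions 1–2, replace the pool by any $J$ linear submodels of the fused model, one of which is the fused model itself. If $2\le J\le e^p$, then for every $2\le K\le\infty$ and every $\beta$,*
$$R\le p+\min(J,p)+Cp^{3/4}(\log J)^{1/4}.$$

Up to the remainder, each candidate costs at most as much as one additional regressor, and the total cost is at most $p$. The next result shows that PEARL's own pool attains this bound.

**Theorem 2.** *For all $M\ge2$, $d\ge3$ and $2\le K\le\infty$,*
$$\left|\rho_K(M,d)-1-\min\Big\{1,\frac{2^M}{Md}\Big\}\right|\le C\,\frac{\log\log d}{\log d}.$$

The ratio moves from one to two in a window of bounded width around $M=\log_2d+\log_2\log_2d$. Using more folds does not change this. For $d=768$, the leading term is about $1.13$ at $M=10$, $1.44$ at $M=12$ and $2$ at $M=14$. These figures are only illustrative, because our remainder decreases slowly.

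The same risk governs random designs and classification.

**Proposition 1.** *Fix $M$, $d$ and $K<\infty$. Let the observations be i.i.d., with bounded feature vectors whose fixed distribution has second moment matrix $\Sigma\succ0$. Let $\beta=\beta_0/\sqrt n$, and consider either of the following settings.*

*(a) A linear model with squared loss, whose errors are independent of the features and have a fixed centered law with variance $\sigma^2$. Put $\mathcal I=\Sigma/\sigma^2$.*

*(b) A logistic model, where the candidates' scores are averaged and logistic loss is used for fitting and cross-validation. Put $\mathcal I=\Sigma/4$.*

*Then $n\|\mathcal I^{1/2}\{\hat\beta(\hat w)-\beta\}\|^2$ converges in distribution to the loss $\|\varepsilon-g\|^2$ of Lemma 1, with $X=\mathcal I^{1/2}$ and $\mu=X\beta_0$. For Fusion the limit is $\chi^2_p$.*

Hence Theorem 2 also gives the worst-case ratio of local asymptotic risks, defined as the means of these limit laws.

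### 3.2 Exact Dominance

When $2^M$ is much smaller than $p$, Theorem 2 leaves open whether the ratio is exactly one. For Mallows weights we answer this completely.

**Theorem 3.** *Let $M\ge2$ and $d\ge1$. Then $\rho_\infty(M,d)=1$ if and only if $M=2$ and $d\ge8$. In that case $R<p$ for every design and every $\beta$.*

The restriction to nested models in Hansen (2014) is therefore essential. With three representations, dominance fails however large the groups are, although the excess risk in these examples may be small.

## 4 A Least Favorable Design

This section constructs the design used for Theorem 2. Let $s\ge2$ and $t\ge1$ be integers with
$$s+t\le M,\qquad 2^{M-t}\le d-2,\qquad 2^M(1-2^{-s})(1-2^{-t})\ge td.\tag{2}$$
Fix disjoint $B,T\subseteq[M]$ with $|B|=s$ and $|T|=t$.

### 4.1 A Tree of Candidates

By (2), at least $td$ sets $U\subseteq[M]$ meet $T$ and do not contain $B$. Group them into orbits under a cyclic permutation of $T$, and order the orbits by $|U\cap T|$. Each orbit has at most $t$ members. Some initial union of orbits $\mathcal U$ therefore satisfies
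$$t(d-2)<|\mathcal U|\le t(d-1).\tag{3}$$
For $I\subseteq T$, cyclic symmetry gives
$$\#\{U\in\mathcal U:U\cap T\subseteq I\}\le\sum_{U\in\mathcal U}\frac{|U\cap I|}{|U\cap T|}=\frac{|I|\,|\mathcal U|}{t}\le|I|(d-1).$$
By Hall's marriage theorem, we can choose labels $c(U)\in U\cap T$ so that each label is used at most $d-1$ times.

The *nodes* are the members of $\mathcal U$ and all subsets of $T^c$. For nonempty $U\subseteq T^c$, put $c(U)=\max U$. The parent of a nonempty node is $U^-=U\setminus\{c(U)\}$, which is again a node. This defines a tree rooted at $\emptyset$.

### 4.2 Features and Signal

Take orthonormal vectors $f_U$, one for each node, and one more orthonormal vector $h_0$. In two further orthogonal spaces of dimension $s-1$, take centered regular simplices of unit vectors $(h_m)_{m\in B}$ and $(h'_m)_{m\in B}$. Each simplex sums to zero, and its proper subsets are linearly independent. Define
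$$\nu=f_\emptyset,\qquad F=\operatorname{span}\{f_U:U\in\mathcal U\},\qquad v_S=\sum_{U\in\mathcal U,\ U\subseteq S}f_U,\qquad u=\sum_{S\in\mathcal U}v_S .$$
For $\delta>0$, put $\omega_U=1$ on $\mathcal U$ and $\omega_U=\delta^3$ on the other nodes. Put $a_m=h_m+\delta u+\delta^2h_0$. The features are as follows.

1. For each nonempty node $U$, block $c(U)$ receives the tree feature $f_U/\omega_U-f_{U^-}/\omega_{U^-}$.
2. Each block $m\in B$ receives $h'_m+\nu$ and $a_m+\delta^{-2}\nu$.
3. Each block now has at most $d-1$ features, by (2) and the choice of labels. Complete it to $d$ features with new orthonormal vectors. Call one of the new vectors in block $m$ by the name $e_m$.

The signal is
$$\mu=L\nu+\sqrt L\sum_{m\notin T}e_m+b,\qquad b=\sqrt d\sum_{m\in T}e_m .$$

**Proposition 2.** *These features form a basis. For sufficiently small $\delta$ and every $2\le K\le\infty$,*
$$\limsup_{L\to\infty}\mathbb E\|g-b\|^2\le Cp/\sqrt d .$$

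Thus PEARL is approximately Fusion minus the fixed vector $b$, and its risk is approximately $p+td$. The proof shows that the candidates not containing $T^c$ receive vanishing total weight. Their biases are so large, however, that small weights on them can reproduce the noise in $F$. Vanishing weights on poor models need not make those models harmless.

## 5 Summary

We have determined the worst-case cost of averaging all concatenations of wide representations. To first order it equals the cost of fitting $\min(2^M,Md)$ additional parameters. For Mallows weights, dominance over Fusion holds exactly for two representations of dimension at least eight.

The least favorable designs are highly collinear and have strong signals, so our results do not predict behavior on a typical dataset. The loss is also a property of the weight criterion rather than of the pool. In the Gaussian model with known variance, exponential weighting (Leung and Barron, 2006) and $Q$-aggregation (Bellec, 2018) have risk at most $p+C\log J$. We leave open the value of $\rho_K(M,d)$ for small $d$ and the analogue of Theorem 3 for finite $K$.

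## Appendix A: Proofs

### A.1 Proof of Lemma 1 and Preliminaries

The vectors $y^{(k)}=K\sigma^{-1}X^{-1}Z_k^TY_k$ are independent $N(\mu,KI)$. Let $y$ be their mean, and put $r_k=y^{(k)}-y$. Then
$$X\hat\beta(w)/\sigma=(I-Q_w)y,\qquad X\hat\beta^{(-k)}(w)/\sigma=(I-Q_w)(y-\kappa r_k).$$
Up to an additive constant and the factor $\sigma^2$, the cross-validation criterion is
$$K^{-1}\sum_k\|Q_wy+\{(1+\kappa)I-\kappa Q_w\}r_k\|^2 .$$
Since $\sum_kr_k=0$, expansion gives (1) with $\Omega=\kappa K^{-1}\sum_kr_kr_k^T$. This matrix has the stated law and is independent of $y$. The Mallows case is immediate, with $y=\sigma^{-1}X^{-1}Z^TY$.

Convexity of $\pi$ and first-order optimality give
$$\mathcal C(w)-\mathcal C(\hat w)\ge\|Q_wy-Q_{\hat w}y\|^2\qquad(w\in\mathcal W).\tag{4}$$
Hence $g$ is unique. ∎

We need two further facts. First, let $w$ minimize $\|Q_wy+z\|^2+\pi(Q_w)$, and put $g(y,z)=Q_wy+z$. Fusion has $Q=0$, so $aQ_w$ is feasible for $0\le a\le1$. The derivative of the objective at $a=1$ is therefore nonpositive, which gives
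$$\|g(y,z)\|^2\le\langle g(y,z),z\rangle+\operatorname{tr}\{\psi(Q_w)\Omega\},\qquad\psi(q)=(1+\kappa)q-\kappa q^2 .\tag{5}$$
For $q,\kappa\in[0,1]$ we have $0\le\psi(q)\le\min(1,2q)$. Taking $z=0$ yields $\|g\|^2\le\operatorname{tr}\Omega$ and $R\le4p$.

Second, let $\zeta\sim N(0,I_p)$. For a locally Lipschitz function $\xi$ of $\zeta$ and $q\ge2$, the Gaussian inequality of Pisier (1986) gives
$$\|\xi-\mathbb E\xi\|_{L^q}\le C\sqrt q\,\big\|\,\|\nabla\xi\|\,\big\|_{L^q}.$$
Suppose $\|\nabla\xi_i\|\le a+6\|\zeta\|$ for $i\le N$, where $2\le N\le e^{2p}$. Taking $q=\max(2,\log N)$ gives
$$\mathbb E\max_i|\xi_i-\mathbb E\xi_i|\le C(a+\sqrt p)\sqrt{\log N}.\tag{6}$$
The matrix $\Omega$ is either $I$ or an average of copies of $\zeta\zeta^T$. For symmetric matrices $B_i$ of norm at most three, Jensen's inequality and (6) give
$$\mathbb E\max_{i\le N}|\operatorname{tr}\{B_i(\Omega-I)\}|\le C\sqrt{p\log N}.\tag{7}$$

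### A.2 Proof of Theorem 1

Section A.1 applies unchanged to the general pool, whose residual projections we denote by $Q_1,\dots,Q_J$. For fixed $\Omega$, define
$$\Phi(y,z)=\tfrac12\min_{w\in\mathcal W}\{\|Q_wy+z\|^2+\pi(Q_w)\}.$$
This function is locally Lipschitz, and it and its gradient grow polynomially. At each point of differentiability, every minimizer $w$ satisfies
$$\nabla_z\Phi=g(y,z),\qquad\nabla_y\Phi=Q_w\,g(y,z).\tag{8}$$

Let $\Pi$ be the projection onto $\operatorname{span}\{Q_jy:j\le J\}$. As a function of $z$, $\Phi$ is the Moreau envelope of the closed convex function
$$v\mapsto\tfrac12\min\{\pi(Q_w):Q_wy=-v\},$$
whose domain lies in the range of $\Pi$. Hence $g(y,\cdot)$ is 1-Lipschitz, and almost everywhere its Jacobian $H$ is symmetric with $0\preceq H\preceq I$. Since $z-g(y,z)$ lies in the range of $\Pi$, we obtain
$$I-\Pi\preceq H\preceq I.\tag{9}$$

Let $\zeta\sim N(0,I_p)$ be independent of $(\varepsilon,\Omega)$, and let $0<\tau\le1$. Write $g_\tau=g(y,\tau\zeta)$, and let $w$ be the corresponding minimizer of least norm. Integrate $\mathbb E[\langle\varepsilon,\zeta\rangle\Phi(y,\tau\zeta)]$ by parts, once in $\zeta$ and separately in $\varepsilon$. By (8), equating the two results gives
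$$\mathbb E\langle\varepsilon,g_\tau\rangle=\mathbb E\sum_jw_j\xi_j,\qquad\xi_j=\tau^{-1}\langle\zeta,Q_jg_\tau\rangle .$$
Conditionally on $(y,\Omega)$, integration by parts and (9) give
$$\mathbb E_\zeta\xi_j=\mathbb E_\zeta\operatorname{tr}(Q_jH)\ge\operatorname{tr}\{Q_j(I-\Pi)\}.$$
Moreover, $\|\nabla_\zeta\xi_j\|\le\|g\|/\tau+2\|\zeta\|$. Using (6) and $\mathbb E\|g\|\le\sqrt p$, we find
$$\mathbb E\langle\varepsilon,g_\tau\rangle\ge\mathbb E\operatorname{tr}\{Q_w(I-\Pi)\}-C\tau^{-1}\sqrt{p\log J}.\tag{10}$$

Next, $\psi(Q_w)$ is a convex combination of the $J^2$ matrices $(1+\kappa)Q_i-\kappa(Q_iQ_j+Q_jQ_i)/2$. Also, $\mathbb E\langle g_\tau,\tau\zeta\rangle=\tau^2\,\mathbb E\operatorname{tr}H\le\tau^2p$. Thus (5) and (7) imply
$$\mathbb E\|g_\tau\|^2\le\mathbb E\operatorname{tr}\psi(Q_w)+\tau^2p+C\sqrt{p\log J}.\tag{11}$$
Because $\psi(q)\le\min(1,2q)$,
$$\begin{aligned}\operatorname{tr}\psi(Q_w)-2\operatorname{tr}\{Q_w(I-\Pi)\}&=\operatorname{tr}\{\Pi\psi(Q_w)\}+\operatorname{tr}[(I-\Pi)\{\psi(Q_w)-2Q_w\}]\\&\le\operatorname{rank}\Pi\le\min(J,p).\end{aligned}$$
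Combining this with (10) and (11) yields
$$\mathbb E\|\varepsilon-g_\tau\|^2\le p+\min(J,p)+\tau^2p+C\tau^{-1}\sqrt{p\log J}.$$
Finally, $\|g-g_\tau\|\le\tau\|\zeta\|$ and $R\le4p$, so
$$R\le\mathbb E\|\varepsilon-g_\tau\|^2+2\,\mathbb E\big[\|\varepsilon-g\|\,\|g-g_\tau\|\big]\le\mathbb E\|\varepsilon-g_\tau\|^2+4\tau p .$$
Take $\tau=\{(\log J)/p\}^{1/4}$. ∎

### A.3 Proof of Proposition 2

**Step 1: the features form a basis.** If there are $N$ nodes, rules 1 and 2 give $N-1+2s$ vectors in a space of that dimension. Let $x$ in this space be orthogonal to all of them. Summing the features $h'_m+\nu$ gives $x\perp\nu$, and then $x\perp h'_m$ for all $m\in B$. The tree features give $x\perp f_U$ for all nodes. Summing the remaining features gives $x\perp h_0$, and then $x\perp h_m$ for all $m\in B$. Thus $x=0$.

Write $Q_*=Q_{T^c}$, a projection of rank $td$. Since $B\subseteq T^c$, we have $Q_*\nu=0$. By inspection of the features, the range of $Q_*$ contains $F\cap u^\perp$, and $Q_Se_m=\mathbf 1\{m\notin S\}e_m$.

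**Step 2: the biases approximate every direction in $F$.** We claim that, for small $\delta$, every $z\in F$ admits coefficients $\lambda_S\ge0$ with
$$\Big\|\sum_S\lambda_SQ_S\nu-z\Big\|\le\|z\|/\sqrt p.\tag{12}$$
In this step, $O(\cdot)$ refers to $\delta\to0$ with the tree fixed.

Let $r_S$ be the shortest vector $x$ that satisfies $\langle x,\nu\rangle=\delta^3$ and is orthogonal to the features of the blocks in $S$. Whenever such vectors exist, $r_S=\delta^3Q_S\nu/\|Q_S\nu\|^2$, a positive multiple of $Q_S\nu$.

Let $S\in\mathcal U$. Along the path from the root to a node $U\subseteq S$, every label belongs to $S$. The tree constraints therefore force $\langle x,f_U\rangle=\omega_U$ for all such nodes. Put
$$r^0=\sum_{\text{nodes }U\subseteq S}\omega_Uf_U=v_S+O(\delta^3).$$
Every feasible $x$ then satisfies $\|x\|^2=\|r^0\|^2+\|x-r^0\|^2$.

The vector $r^0$ meets the tree constraints, because $U\subseteq S$ is equivalent to $U^-\subseteq S$ when $c(U)\in S$. Since $S\cap B$ is a proper subset of $B$, there is a vector $k=O(\delta)$ in the span of the two simplices with
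$$\langle k,h'_m\rangle=-\delta^3,\qquad\langle k,h_m\rangle=-\delta-\delta\langle r^0,u\rangle\qquad(m\in S\cap B).$$
Then $r^0+k$ is feasible. Hence $\|r_S-r^0\|\le\|k\|$, and $r_S=v_S+O(\delta)$.

Now let $m\in B$. The tree features of block $m$ involve only subsets of $T^c$. Given $\langle x,\nu\rangle=\delta^3$, the constraints separate over orthogonal subspaces, so
$$r_{\{m\}}=\delta^3(\nu+f_{\{m\}}-h'_m)-\delta a_m/\|a_m\|^2 .$$
It follows that
$$\sum_{m\in B}\frac{\|a_m\|^2}{s\delta^2}\,r_{\{m\}}=-u+O(\delta).$$

The vectors $v_S$, $S\in\mathcal U$, form a basis of $F$, because their coefficient matrix is triangular under inclusion with unit diagonal. If $z=\sum_Sz_Sv_S$ and $a=\max_S|z_S|$, then
$$z=\sum_S(z_S+a)v_S+a(-u).$$
These coefficients are nonnegative and $O(\|z\|)$. Substituting the approximations above gives an error $O(\delta\|z\|)$, which proves (12).

**Step 3: an upper bound on the criterion.** Fix such a $\delta$, fix $(\varepsilon,\Omega)$, and let $L\to\infty$. Write $y_m=\langle y,e_m\rangle$ and $\varepsilon_m=\langle\varepsilon,e_m\rangle$, so that $y_m=\sqrt d+\varepsilon_m$ for $m\in T$. Let $\Pi_F$ project onto $F$, and let $\Pi'$ project onto the orthogonal complement of $F+\operatorname{span}\{e_m:m\in T\}$.

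Apply (12) to $z=-\Pi_FQ_*\varepsilon$. Give weight $\lambda_S/L$ to each $S$ and the remaining weight to $T^c$. For these weights,
$$Q_wy\to\sum_{m\in T}y_me_m+\Pi'Q_*\varepsilon+\eta,$$
where $\|\eta\|\le\|\varepsilon\|/\sqrt p$ and $\eta$ is orthogonal to every $e_m$. Therefore
$$\mathcal C(\hat w)\le\sum_{m\in T}y_m^2+\pi(Q_*)+\Xi+o(1),\qquad\Xi=\big(\|\Pi'Q_*\varepsilon\|+\|\varepsilon\|/\sqrt p\big)^2.\tag{13}$$
Step 1 and (3) give $\operatorname{tr}(\Pi'Q_*)\le td-(|\mathcal U|-1)-t\le t$. Hence $\mathbb E\,\Xi\le2t+2$.

**Step 4: a lower bound on the criterion.** Put $\theta_m=\sum_{S\not\ni m}\hat w_S$, so that $\langle g,e_m\rangle=\theta_my_m$. For $m\notin T$ we have $y_m\to\infty$, while $\|g\|^2\le\operatorname{tr}\Omega$. Thus $\theta_m\to0$, and the total weight on sets not containing $T^c$ vanishes. Consequently,
$$Q_{\hat w}=Q_*-D+o(1),\qquad D=\sum_{S\supseteq T^c}\hat w_S(Q_*-Q_S),$$
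and $\operatorname{tr}D=d\sum_{m\in T}(1-\theta_m)+o(1)$. Since $Q_*D=DQ_*=D$,
$$\pi(Q_*-D)=\pi(Q_*)+2\operatorname{tr}(D\Omega)+\kappa\operatorname{tr}(D^2\Omega)\ge\pi(Q_*)+2\operatorname{tr}D-2\Lambda,$$
where $\Lambda=\max_S|\operatorname{tr}\{(Q_*-Q_S)(\Omega-I)\}|$. By (7), $\mathbb E\Lambda\le C\sqrt{pM}$.

Let $g'$ be the part of $g$ orthogonal to $\{e_m:m\in T\}$. Comparison with (13) gives
$$\|g'\|^2+\sum_{m\in T}\{(\theta_m^2-1)y_m^2+2d(1-\theta_m)\}\le\Xi+2\Lambda+o(1).$$
Each summand is at least $d(1-\theta_m)^2-|y_m^2-d|$. Also,
$$\|g-b\|^2\le\|g'\|^2+2\sum_{m\in T}\{d(1-\theta_m)^2+\varepsilon_m^2\}.$$
Hence
$$\limsup_{L\to\infty}\|g-b\|^2\le2\Xi+4\Lambda+2\sum_{m\in T}(|y_m^2-d|+\varepsilon_m^2).$$
The right side has mean at most $CM\sqrt d=Cp/\sqrt d$. The reverse Fatou lemma applies because $\|g-b\|^2\le2\operatorname{tr}\Omega+2p$. ∎

### A.4 Proof of Theorem 2

Since $\log J\le M=p/d$, Theorem 1 gives the upper bound with remainder $Cd^{-1/4}$. For the lower bound we may assume that $d$ is large, because $\rho_K\ge1$. Put
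$$\alpha=\min(1,2^M/p),\qquad\ell=\log_2d,\qquad s=\lceil\log_2\ell\rceil+1,\qquad t=\lfloor\alpha M\rfloor-s .$$
Then $2\ell\le2^s\le4\ell$.

Suppose $t<2s$, so that $\alpha M<3s$. If $M\ge\ell/2$, then $\alpha\le6s/\ell$. Otherwise $\alpha\le d^{-1/2}$. In both cases $\rho_K\ge1$ suffices.

Suppose $t\ge2s$. Then $\alpha M\ge1$, so $M\ge\ell$ and $t/M\ge\alpha-(s+1)/\ell$. Clearly $s+t\le M$. We check the other two conditions in (2).

If $M>2\ell$, then $2^M\ge4Md$. Thus $\alpha=1$ and the third condition holds. If $M\le2\ell$, then $2^{-t}\le2^{-s}\le1/M$, and
$$2^M(1-2^{-s})(1-2^{-t})\ge(\alpha M-2)d\ge td .$$
For the second condition, $\alpha=1$ gives $2^{M-t}=2^s\le4\ell$. If $\alpha<1$, then $M\le2\ell$ and $2^{M-t}\le Md\,2^{-2s}\le d/(2\ell)$. Both bounds are at most $d-2$.

Since $\mathbb E\|\varepsilon-b\|^2=p+td$, Proposition 2 and the triangle inequality in $L^2$ give
$$\sqrt{\rho_K(M,d)}\ge\sqrt{1+t/M}-Cd^{-1/4}.$$
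This proves the lower bound. ∎

### A.5 Proof of Proposition 1

Let $\ell_k$ be the total loss on fold $k$, divided by $2\sigma^2$ in case (a). Taylor expansion, the law of large numbers and the central limit theorem give
$$\ell_k(a/\sqrt n)-\ell_k(0)\Rightarrow\frac{\|Xa-y^{(k)}\|^2-\|y^{(k)}\|^2}{2K},$$
jointly in $k$ and locally uniformly in $a$. Here the $y^{(k)}$ are independent $N(\mu,KI)$.

Pass to an almost surely convergent representation. The losses are convex and their limits are strictly convex quadratics. Hence all candidate fits, scaled by $\sqrt n$ and with or without a deleted fold, converge to their counterparts in Section A.1. The centered cross-validation criterion then converges uniformly on $\mathcal W$ to $\mathcal C(w)/2$ plus a term free of $w$. Every limit point of the weights minimizes $\mathcal C$, and uniqueness of $g$ gives the result. ∎

### A.6 Proof of Theorem 3

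Here $\mathcal C(w)=\|Q_wy\|^2-2\operatorname{tr}Q_w$. Let $W_m$ be the span of the dual basis vectors that correspond to block $m$. Then $Q^I:=Q_{[M]\setminus I}$ projects onto $\sum_{m\in I}W_m$. Every direct sum decomposition of $\mathbb R^p$ into $d$-dimensional spaces $W_m$ arises from a design.

We index candidates by the omitted set $I$. The weights $w_I$, $I\ne\emptyset$, are nonnegative with sum at most one, and Fusion receives the remainder.

**Step 1: a divergence formula.** Let $\mathcal A$ be a family for which the vectors $v_I=Q^Iy$, $I\in\mathcal A$, are linearly independent. Let $(v_I^*)$ be the dual basis of their span. Define $w(y)$, supported on $\mathcal A$, by
$$\langle Q^Iy,Q_wy\rangle=d|I|\qquad(I\in\mathcal A),\tag{14}$$
and put $\tilde g=Q_wy$. Then $\|\tilde g\|^2=\operatorname{tr}Q_w$. If $G$ is the Gram matrix of the $v_I$, differentiation of (14) gives
$$\sum_{I'}G_{II'}\nabla w_{I'}=-(Q^IQ_w+Q_wQ^I)y .$$
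Hence
$$\operatorname{div}\tilde g=\operatorname{tr}Q_w-\Gamma,\qquad\Gamma=\sum_{I\in\mathcal A}\langle v_I^*,(Q^IQ_w+Q_wQ^I)y\rangle.\tag{15}$$
The value of $\Gamma$ is unchanged if the matrices $Q^I$ are replaced by another basis of their span, with the corresponding dual vectors. For $\mathcal A=\{I\}$, we have $\Gamma=2w_I$.

For $\mathcal A=\{\{1\},\{2\}\}$, put $A=Q^1-Q^2$ and
$$x_1=\|(I-Q^2)v_1\|^2,\qquad x_2=\|(I-Q^1)v_2\|^2 .$$
Then $Q^1Q^2+Q^2Q^1=Q^1+Q^2-A^2$ and $\langle v_i,A^2y\rangle=x_i$. Substitution in (15) gives
$$\Gamma=3(w_1+w_2)+\frac{(w_1G_{12}-w_2G_{22})x_1+(w_2G_{12}-w_1G_{11})x_2}{\det G}.\tag{16}$$
By (14), $(w_1,w_2)$ is a positive multiple of $(G_{22}-G_{12},\,G_{11}-G_{12})$.

**Step 2: dominance for $M=2$ and $d\ge8$.** The map $g$ is bounded and semialgebraic. It is continuous by compactness of $\mathcal W$ and uniqueness. On each line, its coordinates therefore have a uniformly bounded number of monotone $C^1$ pieces. They are thus absolutely continuous, with Gaussian-integrable partial derivatives. The identity of Stein (1981) gives
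$$R-p=\mathbb E(\|g\|^2-2\operatorname{div}g).$$

For almost every $y$, the vectors $v_1,v_2$ are independent, the minimizer is unique, and its support is locally constant. Put $\bar w=w_1+w_2$. The criterion decreases initially as weight leaves Fusion, so $\bar w>0$. There are four cases.

- If $\bar w<1$ and only one of $w_1,w_2$ is positive, (15) gives $\operatorname{div}g=(d-2)\bar w$.
- If $\bar w<1$ and both are positive, then $G_{12}<\min(G_{11},G_{22})$. Since $v_2\in W_2$, we have $x_1\le\det G/G_{22}$, and similarly $x_2\le\det G/G_{11}$. By (16), $\Gamma\le4\bar w$, so $\operatorname{div}g\ge(d-4)\bar w$.
- If $w_1=1$ or $w_2=1$, then $\operatorname{div}g=d$.
- If $\bar w=1$ and both are positive, the weights solve $\langle Ay,Q_wy\rangle=0$. We have $AQ_w+Q_wA=A+(w_1-w_2)A^2$ and $\|A\|\le1$. Implicit differentiation gives
$$\operatorname{div}g=d-\frac{\langle Ay,(AQ_w+Q_wA)y\rangle}{\|Ay\|^2}\ge d-2 .$$

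By (5), $\|g\|^2\le d\bar w$. Thus $\|g\|^2-2\operatorname{div}g\le(8-d)\bar w\le0$ almost everywhere, and the left side is negative when $\bar w=1$. If $\bar w<1$, then $d\bar w=\|g\|^2\le\bar w^2\|y\|^2$. So $\bar w=1$ whenever $\|y\|^2<d$, an event of positive probability. Hence $R<p$.

**Step 3: a criterion for failure.** Call $y$ *unfavorable* if, for some $\mathcal A$ as in Step 1,

- the solution of (14) is positive;
- $\langle Q^Iy,\tilde g\rangle>d|I|$ for all other nonempty $I$ in the pool;
- $2\Gamma>\operatorname{tr}Q_w$.

We claim that $R>p$ at $\mu=Ly$ for large $L$. The first two conditions hold on a small ball $\mathcal N$ around $y$ and are invariant under scaling. The weights are homogeneous of degree $-2$, so their sum is below one on $L\mathcal N$ for large $L$. The optimality conditions then give $g=\tilde g$ on $L\mathcal N$. The observation falls outside this set with exponentially small probability, and $g$ is bounded. Since $\tilde g$ is smooth and homogeneous of degree $-1$, Taylor expansion gives
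$$R-p=\mathbb E(\|g\|^2-2\langle\varepsilon,g\rangle)=L^{-2}(2\Gamma-\operatorname{tr}Q_w)+O(L^{-3})>0,$$
where $\Gamma$ and $w$ are evaluated at $y$.

A failure for $M'<M$ blocks, with the empty model added to their pool, implies a failure for $M$ blocks. To see this, add mutually orthogonal blocks, orthogonal to the first $M'$, and let their signals diverge. Let $y_{(m)}$ be the component of the observation in a new block, and let $\theta_m$ be the weight of the models omitting it. That block contributes
$$\theta_m^2\|y_{(m)}\|^2-2d\theta_m\ge-d^2/\|y_{(m)}\|^2\to0$$
to the criterion. Setting all new $\theta_m$ to zero permits any weights on subsets of the first $M'$ blocks, including the empty subset. By (4), $g$ converges to the solution of the smaller problem. Since $g$ is bounded, $R-p$ converges to the excess risk of that problem.

**Step 4: failure for $d\le3$.** With one block and the empty model, $2\Gamma=4w_1>dw_1$ at every $y\ne0$. Step 3 gives failure for all $M\ge2$.

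**Step 5: failure for $M=2$ and $4\le d\le7$.** Let $q_1,q_2$ be unit vectors at a small angle $\vartheta>0$, and let $q_0$ be a unit vector orthogonal to both. Complete $\operatorname{span}(q_1,q_0)$ and $\operatorname{span}(q_2)$ to $W_1$ and $W_2$ using new orthonormal vectors. Choose $y\in\operatorname{span}(q_0,q_1,q_2)$ with
$$\langle y,q_1\rangle=0.9,\qquad\langle y,q_2\rangle=1,\qquad\langle y,q_0\rangle^2=0.1 .$$
As $\vartheta\to0$,
$$(G_{11},G_{22},G_{12})\to(0.91,\,1,\,0.9),\qquad(x_1,x_2,\det G)\to(0.1,\,0,\,0.1).$$
Both weights are positive, and $w_1/w_2\to10$. By (16), $\Gamma/\bar w\to3+8/11>7/2$. Thus $y$ is unfavorable for small $\vartheta$.

**Step 6: failure for $M\ge3$ and $d\ge4$.** It suffices to find an unfavorable point for three blocks that works with or without the empty model. Work in $\mathbb R^3\oplus\mathbb R^2$. In the first factor, put
$$q_1=(1,0,0),\quad q_2=(0,1,0),\quad q_3=\tfrac12(-1,-1,\sqrt2),\quad y_0=3q_1+3q_2+4q_3 .$$
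Then $\langle y_0,q_i\rangle=1$ for each $i$. In the second factor, put $q_\pm=\tfrac12(\sqrt3,\pm1)$ and $\xi=\eta(1,1)$. Complete
$$\operatorname{span}(q_1,q_+),\qquad\operatorname{span}(q_2,q_-),\qquad\operatorname{span}(q_3+\xi)$$
to $W_1,W_2,W_3$ using new orthonormal vectors. The matrix $N=Q^{12}-Q^1-Q^2$ equals $\operatorname{diag}(-\frac12,\frac12)$ on the second factor and vanishes on its orthogonal complement. In particular,
$$Ny_0=0,\qquad N\xi\perp\xi,\qquad N^2\xi=\xi/4 .$$

Let $g_0=\sum_{i=1}^3u_iQ^iy_0$ solve $\langle Q^iy_0,g_0\rangle=d$ for $i=1,2,3$. At $\eta=0$ we have $u=d(3,3,4)$ and $g_0=dy_0$. The values of $\langle Q^Iy_0,g_0\rangle$ for $I=13,23,123$ are then $4d,4d,10d$, and each exceeds $d|I|$. Fix $\eta>0$ so small that these strict inequalities persist and all $u_i>2d$. The component of $g_0$ in the second factor is $\gamma\xi$ with $\gamma>0$.

Now put $y=y_0+\tau(\xi+\lambda N\xi)$ and $Q=\sum_iu_iQ^i+dN$. Solve for $(u,\lambda)$ in
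$$\langle Q^iy,Qy\rangle=d\quad(i=1,2,3),\qquad\langle N\xi+\lambda\xi/4,\,Qy\rangle=0 .$$
At $\tau=0$, the preceding $u$ and $\lambda=0$ solve this system. There the first three equations are nonsingular in $u$ and do not involve $\lambda$. The last has $\lambda$-derivative $\gamma\|\xi\|^2/4\ne0$. The implicit function theorem gives a continuous solution for small $\tau>0$.

The last equation says that $\langle Ny,Qy\rangle=0$. Hence (14) holds for $\mathcal A=\{1,2,3,12\}$, with positive weights $(u_1-d,\,u_2-d,\,u_3,\,d)$. The inequalities for $I=13,23,123$ remain strict.

Compute $\Gamma$ in the basis $Q^1,Q^2,Q^3,N$. As $\tau\downarrow0$, the vectors $Q^iy$ converge to the independent vectors $Q^iy_0$. The vector $Ny/\tau$ converges to $N\xi$, which is nonzero and orthogonal to all three. So the four vectors are independent for small $\tau>0$. The first three dual vectors stay bounded, and the fourth equals
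$$\tau^{-1}\{N\xi/\|N\xi\|^2+o(1)\}.$$
Since $(NQ+QN)y\to Ng_0=\gamma N\xi$, we obtain $\tau\Gamma\to\gamma>0$. Meanwhile $\operatorname{tr}Q$ stays bounded. Thus $y$ is unfavorable for small $\tau$, and Step 3 completes the proof. ∎
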